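# Privacy Amplification without Batching in Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is revealed by the predictions of RW-FTPL, the algorithm that follows the leader after independent Gaussian noise of scale $\eta$ has been added to every gain. With $n$ experts its local privacy parameter is $\sqrt n/\eta$, and Jacobsen and Fawaz introduced adaptive batching to obtain a stronger central guarantee. We show that the unmodified algorithm already amplifies privacy, and we determine by how much. For $\eta\ge\log^2 n$, the best Gaussian privacy parameter of its entire sequence of predictions is
$$(1+o(1))\,\frac{\sqrt{2\log n\,\log\log n}}{\eta}.$$
This holds for every horizon $T\ge\log n$, against both oblivious and adaptive adversaries. For arbitrary noise scales we prove a bound of order $(\log n)/\eta$ per unit of $\ell_\infty$ sensitivity. This order is optimal, and the bound also covers the batched algorithm. Finally, against oblivious adversaries, the squared Hellinger distance caused by changing round $t$ decays like $t^{-1/2}$, up to logarithmic factors.

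## 1 Introduction

Decisions that are made repeatedly, such as which hospital should receive extra staff this week, are often public even when the data behind them is not. Prediction with expert advice is the basic model for such decisions. In each of $T$ rounds a player follows one of $n$ experts and then learns the gain of every expert.

Under local differential privacy (LDP), each gain vector is perturbed before the player sees it. Gaussian noise of scale $\eta=\sqrt n/\mu$ gives $\mu$-Gaussian LDP for gains in $[0,1]^n$. The simplest response is to follow the expert with the largest noisy total. This is the random-walk forecaster of Devroye et al. (2013), which Jacobsen and Fawaz (2025) call RW-FTPL.

An outside observer sees only the predictions, so one can hope for a central guarantee that is stronger than the local one. Jacobsen and Fawaz obtain one by modifying the algorithm. Their RW-AdaBatch groups rounds into batches while the leader is far ahead, and they measure its benefit against the local parameter $\mu$. This leaves a prior question unasked: *how private are the predictions of RW-FTPL itself?*

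Composition does not answer it. The noise is reused in all later rounds, and an observer who sees arbitrarily many predictions might gradually learn it. An adaptive adversary can even steer the gains so as to compare experts of its choosing.

**Contribution 1: Amplification in the Number of Experts.** Theorem 1 shows that the whole sequence of predictions has Gaussian privacy parameter $O(\mu\log n/\sqrt n)$. The guarantee holds for every round, at every false positive rate, for any horizon, and against adaptive adversaries. It applies to RW-AdaBatch as well. Theorem 2 finds the exact asymptotic parameter of RW-FTPL, which is $\mu\sqrt{2\log n\log\log n/n}$.

**Contribution 2: Amplification over Time.** Batching protects later rounds better than earlier ones. Theorem 3 shows that this also happens without batching: against oblivious adversaries, any test for the data of round $t$ has advantage $\tilde O(\mu\,n^{-1/2}t^{-1/4})$.

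## 2 Background and Related Work

### 2.1 Related Work

The closest work is that of Jacobsen and Fawaz (2025). They bound the tradeoff curve of RW-AdaBatch, for oblivious adversaries, by a mixture of Gaussian curves with parameters $\mu/\sqrt B$, where $B$ is a random batch size. A mixture with positive weight on $B=1$ implies no Gaussian parameter below $\mu$. For RW-FTPL itself, we know of no horizon-independent bound better than the local one.

Other work designs new algorithms for the central model (Agarwal and Singh, 2017; Asi et al., 2023, 2024). Asi et al. (2026) reach the optimal regret $\tilde O(\sqrt T+1/\varepsilon)$ against oblivious adversaries by paying for distinct experts rather than for switches. A similar accounting arises in our analysis. We do not improve their regret bound: our subject is a fixed algorithm whose curator merely sums the locally perturbed data. Ou et al. (2024) ask the analogous question for Thompson sampling and answer it by composition over rounds.

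A single prediction of RW-FTPL is an instance of Gaussian report-noisy-max, whose privacy is known to depend on $\ell_\infty$ sensitivity (Zhu and Wang, 2022; Lebensold et al., 2024). Those results need fresh noise for each release. The continual selection mechanism of Cardoso and Rogers (2022) based on the sparse vector technique pays for each change of leader. Amplification by iteration (Feldman et al., 2018) exploits later noise, as we do, but it hides the intermediate outputs.

Our proofs borrow three ideas. Conditional independence given a transcript is used to bound Fisher information by Barnes et al. (2020). The variance identity in Lemma 3 is a form of the hazard-rate identity of Efron and Johnstone (1990). Monotonicity of bridges under barriers is a standard tool for line ensembles (Corwin and Hammond, 2014).

### 2.2 Preliminaries

*Table 1: Central guarantees at noise scale $\eta=\sqrt n/\mu$, for fixed $\mu$. Both algorithms satisfy $\mu$-Gaussian LDP. GCDP stands for Gaussian central DP.*

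| Algorithm | Analysis | Central guarantee | Adversary |
|---|---|---|---|
| RW-FTPL | Jacobsen and Fawaz | $\mu$-GCDP | Adaptive |
| RW-AdaBatch | Jacobsen and Fawaz | Mixture of parameters $\mu/\sqrt B$ | Oblivious |
| Both | **Theorem 1** | $O(\mu\log n/\sqrt n)$-GCDP | Adaptive |
| RW-FTPL | **Theorem 2** | $(1+o(1))\mu\sqrt{2\log n\log\log n/n}$-GCDP, optimal | Either |
| RW-FTPL | **Theorem 3** | $H^2=\tilde O(\mu^2/(n\sqrt t))$ for round $t$ | Oblivious |

Throughout, $n\ge2$ and $\ell=\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\Phi$ and $\varphi$ for the standard Gaussian CDF and density, and $\mathbf 1$ for the all-ones vector.

Gains $g_1,g_2,\dots$ lie in $[0,1]^n$ unless stated otherwise, and $G_s=g_1+\dots+g_s$. Measured in units of $\eta$, the noisy totals and their *leaders* are
$$X_s=G_s/\eta+Z_0+\dots+Z_s,\qquad L_s=\arg\max_i X_{s,i},$$
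where the $Z_s$ are independent $\mathcal N(0,I_n)$ vectors. RW-FTPL outputs $L_0,\dots,L_{T-1}$.

We use the adaptive privacy game of Jain et al. (2023). The adversary chooses $g_s$ after seeing the outputs computed from $X_0,\dots,X_{s-1}$. In one round $t$ of its choosing it submits two vectors with $\|g_t-g_t'\|_\infty\le\Delta_\infty$, where $\Delta_\infty=1$ by default. Let $P$ and $Q$ be the laws of its view when the first or the second vector is used. An *oblivious* adversary fixes all its choices in advance.

Following Dong et al. (2022), the outputs satisfy $\mu$-GCDP if, for every adversary and every event $E$ with $0<P(E)<1$,
$$|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))|\le\mu .$$
In our setting $P$ and $Q$ always have the same null sets. For discrete laws we write $H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

## 3 Central Privacy of RW-FTPL

We change neither algorithm, so their local guarantees and their regret bounds against oblivious adversaries are unaffected. Full proofs appear in the appendix.

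### 3.1 Amplification in the Number of Experts

It is convenient to release more than the leader. The *$r$-leaderboard* of $X_s$ consists of the indices of its $r$ largest coordinates, in order, and the differences between their values.

**Theorem 1.** *For all $1\le r\le n$, $\eta>0$ and $T$, the sequence of $r$-leaderboards satisfies $(C\sqrt r\,\Delta_\infty\log n/\eta)$-GCDP against adaptive adversaries. The gains may be arbitrary real vectors.*

**Corollary 1.** *At $\eta=\sqrt n/\mu$, both RW-FTPL and RW-AdaBatch satisfy $(C\mu\log n/\sqrt n)$-GCDP against adaptive adversaries, even if the batch boundaries are published.*

For RW-FTPL, take $r=1$. At the end of each batch, RW-AdaBatch chooses its next prediction and batch length from the current leader and its lead over the runner-up. It is therefore an online post-processing of the $2$-leaderboards.

To prove Theorem 1, we tell the adversary the actual noisy totals of the experts on the leaderboard. The experts then become conditionally independent, each being a random walk under a known barrier. Once an expert's total has been revealed, its future says nothing more about round $t$. For any other expert, a unit change in its total $k$ steps later moves the estimate of its noise in round $t$ by at most $1/k$. Step $k$ therefore contributes $O(r\log n/k)$ to the Fisher information, and all steps after the $n$th contribute $O(1)$ together.

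When the noise is large compared with the gains, the leader cannot keep changing for $n$ steps. This gives a smaller parameter, which we can identify exactly.

**Theorem 2.** *Let $\mu^*(n,\eta,T)$ be the smallest GCDP parameter of RW-FTPL, in either adversary model. As $n\to\infty$, uniformly over $\eta\ge\log^2n$ and $T\ge\log n$,*
$$\mu^*(n,\eta,T)=(1+o(1))\,\frac{\sqrt{2\log n\,\log\log n}}{\eta}.$$

The constant has a simple source. A new leader at step $k$ contributes at most about $2\log n/k$. New leaders can appear at nearly every step until $k\approx\log n$, and they thin out afterwards. Summing up to that point gives $2\log n\log\log n$.

### 3.2 Amplification over Time

Against an oblivious adversary, changes of leader become rare as $t$ grows. Our analysis charges only for such changes, so later rounds are better protected.

**Theorem 3.** *Let $\eta\ge1$ and $t\ge2$. For any horizon and any two fixed gain sequences that differ only in round $t$, the output laws of RW-FTPL satisfy*
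$$H^2(P,Q)\le \frac{C\log(nt)\log t}{\eta^2}\sqrt{\frac{\log n}{t}}.$$

Total variation distance is at most $H$, which gives the advantage stated in the introduction. Moreover, $x^2-e^\varepsilon y^2\le(x-y)^2/(1-e^{-\varepsilon})$ for all real $x,y$ and $\varepsilon>0$. Round $t$ therefore has an $(\varepsilon,\delta)$ guarantee with $\delta=H^2/(1-e^{-\varepsilon})$.

## 4 Tightness

All three upper bounds are matched by oblivious adversaries, the last up to logarithmic factors. Part (b) below is the lower half of Theorem 2.

**Theorem 4.** *The following hold for RW-FTPL against oblivious adversaries.*

*(a) Let $n\ge4$, $T>\sqrt n$ and $0<\varepsilon\le1/\log n$. For all sufficiently small $\eta$, with $\Delta_\infty=\varepsilon\eta$, the GCDP parameter is at least $c\Delta_\infty\log n/\eta$.*

*(b) For $\eta\ge\log^2n$ and $T\ge\log n$, we have $\mu^*\ge(1-o(1))\sqrt{2\log n\log\log n}/\eta$.*

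*(c) For $\eta\ge1$ and $T>t\ge\max(2,\log n)$, some pair of sequences differing only in round $t$ has $H^2(P,Q)\ge c\,\eta^{-2}\sqrt{(\log n)/t}$.*

Each attack raises the gains of about half of the experts, lowers those of the other half, and records which half the later leaders come from.

**Conclusion.** Publishing only the leader of a Gaussian random walk is itself a strong form of privacy amplification. It replaces the factor $\sqrt n$ in the local guarantee by $\sqrt{2\log n\log\log n}$, however long the algorithm runs and at no cost in regret.

## References

- N. Agarwal and K. Singh. The price of differential privacy for online learning. ICML, 2017.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. COLT, 2023.
- H. Asi, T. Koren, D. Liu and K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
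- H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal and K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
- A. R. Cardoso and R. Rogers. Differentially private histograms under continual observation: streaming selection into the unknown. AISTATS, 2022.
- I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. Invent. Math., 2014.
- L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. COLT, 2013.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
- B. Efron and I. Johnstone. Fisher's information in terms of the hazard rate. Ann. Statist., 1990.
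- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- B. Jacobsen and K. Fawaz. Prediction with expert advice under local differential privacy. arXiv:2512.06971, 2025.
- P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. ICML, 2023.
- S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal., 1980.
- J. Lebensold, D. Precup and B. Balle. On the privacy of selection mechanisms with Gaussian noise. arXiv:2402.06137, 2024.
- T. Ou, M. Avella Medina and R. Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879, 2024.
- A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- Y. Zhu and Y.-X. Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. arXiv:2203.16100, 2022.

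## A Appendix

### A.1 Limitations and Future Work

The amplified guarantees protect against observers of the predictions. Against the curator, only the local guarantee applies. We have not optimized the constant in Theorem 1, and the error term in Theorem 2 decays slowly, so we claim no numerical improvement for small $n$. We also do not know how much of the factor $\log(nt)\log t$ in Theorem 3 is necessary.

### A.2 Reduction to the Score

Condition on the adversary's coins and on all noise before round $t$. These have the same law under $P$ and $Q$. The pairs $(P(E),Q(E))$ allowed by $\mu$-GCDP form a convex set, so it suffices to prove a conditional guarantee.

Write $g_t'-g_t=\Delta_\infty v$ with $\|v\|_\infty\le1$. For $\theta\in[0,1]$, let $P_\theta$ be the law of the game in which round $t$ uses $g_t+\theta\Delta_\infty v$. We call round $t+k-1$ *step $k$* and put $W_k=Z_t+\dots+Z_{t+k-1}$. For fixed $\theta$, the vector of totals at step $k$ is $W_k$ plus a function of the earlier outputs. When convenient, we continue the game past $T$ with zero gains.

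Let $\mathcal O$ be the $\sigma$-field of the actual outputs. Define the *score* $S=\mathbb E[\langle v,W_1\rangle\mid\mathcal O]$ under $P_\theta$. Differentiating the Gaussian density in its mean gives
$$\frac{d}{d\theta}P_\theta(E)=\frac{\Delta_\infty}{\eta}\,\mathbb E[S1_E],\qquad E\in\mathcal O. \tag{1}$$
Leaderboards are unchanged when a multiple of $\mathbf 1$ is added to the totals. By induction on $k$, the outputs depend only on the projections of the $W_k$ onto $\mathbf 1^\perp$. Hence
$$\mathbb E[\langle\mathbf 1,W_k\rangle\mid\mathcal O]=0\quad\text{for all }k. \tag{2}$$

Let $I(p)=\varphi(\Phi^{-1}(p))$. For $E\in\mathcal O$, write $p=P_\theta(E)$ and $q=\min(p,1-p)$.

**Lemma 1.** *(a) If $|\mathbb E[S1_E]|\le\sigma I(p)$ for all $\theta$ and $E$, the outputs satisfy $(\sigma\Delta_\infty/\eta)$-GCDP.*

*(b) If $\mathbb Ee^{\lambda S}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then $|\mathbb E[S1_E]|\le\sigma q\sqrt{2\log(1/q)}$. This is at most $C\sigma I(p)$, and it equals $(1+o(1))\sigma I(p)$ as $q\to0$.*

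*Proof.* By (1), the derivative of $\Phi^{-1}(P_\theta(E))$ is at most $\sigma\Delta_\infty/\eta$ in absolute value, which proves (a).

For (b), since $\mathbb ES=0$ we may assume $p=q$. Jensen's inequality gives $qe^{\lambda\mathbb E[S\mid E]}\le e^{\lambda^2\sigma^2/2}$, and we optimize over $\lambda$. The ratio $q\sqrt{2\log(1/q)}/I(q)$ is continuous on $(0,1/2]$ and tends to $1$ at $0$. ∎

### A.3 Barriers, Maxima and Changes of Leader

Besides Gaussian concentration, we use three published facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If a density on $\mathbb R$ is $e^{-w^2/2k}$ times a log-concave function, the increasing map transporting $\mathcal N(0,1)$ to it is $\sqrt k$-Lipschitz (Caffarelli, 2000).
- If a density satisfies $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$, increasing functions are nonnegatively correlated under it (Karlin and Rinott, 1980).

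**Lemma 2.** *Let $W_1,\dots,W_k$ be a one-dimensional standard Gaussian walk from $0$, conditioned for each $j<k$ on either $W_j<b_j$ or $W_j=b_j$.*

*(a) $W_k$ is an increasing $\sqrt k$-Lipschitz function of a standard Gaussian. This remains true after also conditioning on $W_k<b$.*

*(b) If $j\le k$ and $f$ is $\kappa$-Lipschitz, then $w\mapsto\mathbb E[f(W_j)\mid W_k=w]$ is $(\kappa j/k)$-Lipschitz. It is nondecreasing if $f$ is.*

*Proof.* Suppose the last equality constraint is at time $j_0$. For $j\le j_0$ the function in (b) is constant. Otherwise we restart the walk at $j_0$ and use $(j-j_0)/(k-j_0)\le j/k$. So we may assume that all constraints are inequalities.

Before conditioning, the bridge $V_j=W_j-(j/k)W_k$ is independent of $W_k$. The conditioned density of $W_k$ is therefore proportional to
$$e^{-w^2/2k}\;\mathbb P[V_j<b_j-jw/k\text{ for all }j<k].$$
The second factor is log-concave, also after multiplication by $1_{w<b}$. This proves (a).

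For (b), take $j<k$ and $w<w'$. Let $\pi_w$ be the density of $(W_1,\dots,W_{k-1})$ given $W_k=w$. It is a product of one-variable factors and factors $e^{x_ix_{i+1}}$, so the correlation inequality applies. The ratio $\pi_{w'}/\pi_w\propto e^{(w'-w)x_{k-1}}$ is increasing. Hence $W_j$ is stochastically larger under $w'$.

On the other hand, the law of $V$ under $w'$ is its law under $w$ conditioned on a decreasing event. So $\mathbb EV_j$ does not increase, which means that $\mathbb EW_j$ increases by at most $(j/k)(w'-w)$. The monotone coupling of the two laws of $W_j$ now gives (b). ∎

Next let $\xi_1,\dots,\xi_m$ be independent standard Gaussians with $m\le n$. Put
$$\Gamma=1+\max_i(\xi_i)_+,\qquad\gamma=1+\sqrt{2\log(n+1)}.$$
The variable $\Gamma$ is a $1$-Lipschitz function of $\xi$ with mean at most $\gamma$. Thus $\mathbb E\Gamma^2\le\gamma^2+1$, and $\mathbb Ee^{s\Gamma}\le e^{s\gamma+s^2/2}$ for $s\ge0$. For any event $E$ and any $u\in(0,1]$, we also have
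$$\mathbb E[\Gamma^21_E]\le8\,\mathbb P(E)\log(n/u)+15u. \tag{3}$$
This follows from $\Gamma^2/8\le\log(n/u)+(u/n)e^{\Gamma^2/8}$ and $\mathbb Ee^{\Gamma^2/8}\le\sqrt2e^{1/4}n$.

**Lemma 3.** *Let $\psi_1,\dots,\psi_m$ be increasing bijections from $\mathbb R$ onto a common open interval. Let $L$ and $M$ be the index and value of the largest $\psi_i(\xi_i)$. Let $f_i$ be $\kappa_i$-Lipschitz with $\kappa_i\le\kappa$, and put*
$$Y=\mathbb E\Big[\sum_if_i(\xi_i)\Bigm|L,M\Big]-\mathbb E\sum_if_i(\xi_i).$$

*(a) $\mathbb EY^2\le\mathbb E[\kappa_L^2\Gamma^2]$.*

*(b) $\mathbb E|Y|^3\le C(\kappa\sqrt\ell)^3$. If $|\lambda|\kappa\sqrt\ell\le c$, then*
$$\log\mathbb Ee^{\lambda Y}\le\tfrac12\lambda^2\kappa^2(\gamma^2+1)+C(|\lambda|\kappa\sqrt\ell)^3 .$$

*(c) If every $f_i$ is nondecreasing, then for all $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda Y}\le\min\big\{\lambda\kappa\gamma+\tfrac12\lambda^2\kappa^2,\ \lambda^2\kappa^2(\gamma^2+1)\big\}.$$

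*Proof.* Put $b_i=\psi_i^{-1}(M)$ and $\bar f_i(b)=\mathbb E[f_i(\xi_i)\mid\xi_i\le b]$. Given $(L,M)$, we have $\xi_L=b_L$, and the other $\xi_i$ are independent Gaussians truncated above at $b_i$. So $Y=J-A$, where
$$J=f_L(b_L)-\bar f_L(b_L),\qquad A=\sum_i\big(\mathbb Ef_i(\xi_i)-\bar f_i(b_i)\big).$$
Truncating a Gaussian above at $b$ lowers it stochastically and lowers its mean by $\rho(b)=\varphi(b)/\Phi(b)$. The Mills ratio bound $\rho(b)\le1+(-b)_+$ then gives
$$|J|\le\kappa_L(b_L+\rho(b_L))\le\kappa_L\Gamma,\qquad |A|\le\kappa\sum_i\rho(b_i).$$

(a) The variable $V=\prod_i\Phi(b_i)$ is the CDF of $M$ evaluated at $M$, so it is uniform on $(0,1)$. Let $y(u)=\mathbb E[Y\mid V=u]$ and $\bar y(u)=u^{-1}\int_0^uy$. Conditioning on $M\le x$ truncates every coordinate, so $-A=\bar y(V)$. Therefore $J=Y-\bar y(V)$, and
$$\mathbb EY^2-\mathbb EJ^2=\int_0^1(2y\bar y-\bar y^2)\,du=\big[u\,\bar y(u)^2\big]_0^1=0.$$
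The boundary terms vanish because $\bar y(1)=0$ and $u\bar y(u)^2\le\int_0^uy^2$.

(b) We claim that
$$\rho(b)\le1/n+2(1+\sqrt{2\ell})\log(1/\Phi(b)).$$
For $b\ge\sqrt{2\ell}$, use $\rho(b)\le2\varphi(b)\le1/n$. For $0\le b\le\sqrt{2\ell}$, use $\rho(b)\le2\varphi(b)\le2(1+b)(1-\Phi(b))$. For $b<0$, use $1+|b|\le b^2+2\log2\le2\log(1/\Phi(b))$.

Summing the claim gives $|Y|\le\kappa(\Gamma+1+C\sqrt\ell\log(1/V))$. Since $\log(1/V)$ is a standard exponential variable, $\mathbb E\exp(c|Y|/(\kappa\sqrt\ell))\le C$. This bounds the third moment. The second assertion follows from (a) and Taylor's theorem.

(c) Here $A\ge0$, so $Y\le\kappa\Gamma$, which gives the first bound. For the second, put $s=\lambda\kappa$. The function $e^x-1-x-x^2/2$ is nondecreasing. Together with $\mathbb EY=0$ and (a), this gives $\mathbb Ee^{\lambda Y}\le\mathbb E[e^{s\Gamma}-s\Gamma]$. Writing $a=s\,\mathbb E\Gamma$, Gaussian concentration bounds the right side by
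$$e^{a+s^2/2}-a\le(e^a-a)(2e^{s^2/2}-1)\le e^{a^2+s^2}.$$
We used $a\le e^a-a\le e^{a^2}$ and $2z-1\le z^2$. ∎

The last lemma is a version of the switching bound of Devroye et al. (2013).

**Lemma 4.** *(a) Against an adaptive adversary, given the entire past, the expected number of changes of leader in the next $B$ rounds is at most $C(B/\eta+\sqrt{B\ell})$.*

*(b) Against an oblivious adversary with $\eta\ge1$, we have $\mathbb P[L_s\ne L_{s-1}]\le C\sqrt{\ell/s}$.*

*Proof.* Let $M_s=\max_iX_{s,i}$.

(a) Since gains are nonnegative,
$$M_{s+1}\ge M_{s-1}+Z_{s,L_{s-1}}+\max(Z_{s+1,L_{s-1}},Z_{s+1,L_s}).$$
The maximum of two independent standard Gaussians has mean $1/\sqrt\pi$. Hence $\mathbb P[L_s\ne L_{s-1}]\le\sqrt\pi\,\mathbb E[M_{s+1}-M_{s-1}]$, also conditionally on any earlier history. The sum over $s$ telescopes. Over any $j$ rounds, the expected increase of the maximum lies between $0$ and $j/\eta+\sqrt{2j\ell}$, which gives the bound.

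(b) Let $i=L_{s-1}$, $j=L_s$ and $X'=X_{s-1}+Z_s$. Then $X'_j\ge X'_i-1$. For an independent $Z'\sim\mathcal N(0,I_n)$,
$$\max(X'+Z')\ge X'_i+Z'_i+(Z'_j-Z'_i-1)_+ .$$
So $c\,\mathbb P[i\ne j]\le\mathbb E\max(X'+Z')-\mathbb E\max X_{s-1}$. These two Gaussian vectors have the same mean, and covariances $(s+2)I_n$ and $sI_n$. The difference is therefore at most $(\sqrt{s+2}-\sqrt s)\sqrt{2\ell}$. ∎

### A.4 Proof of Theorem 1

**The enlarged transcript.** At each step, reveal the indices and values of the $r$ largest totals, one at a time in decreasing order. Let $\mathcal F_k$ be the information revealed through step $k$. Then $\mathcal O\subseteq\mathcal F_N$ for all large $N$, and the gains through step $k$ are $\mathcal F_{k-1}$-measurable.

Each reveal fixes the current value of one coordinate and bounds the unrevealed ones from above. By induction, the $n$ coordinate paths of $W$ remain conditionally independent, and each is a conditioned walk as in Lemma 2. Before each reveal in step $k$, the unrevealed $W_{k,i}$ are thus increasing $\sqrt k$-Lipschitz functions of independent standard Gaussians $\xi_i$.

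Suppose $U$ is a linear function of the walk with $\mathbb E[U\mid\mathcal O]=S$. Put $R_k=\mathbb E[U\mid\mathcal F_k]$ and $Y_k=R_k-R_{k-1}$. Then $R_0=0$ and $S=\mathbb E[R_N\mid\mathcal O]$, so $\mathbb Ee^{\lambda S}\le\mathbb Ee^{\lambda R_N}$.

Late steps can be handled all at once. Suppose $U$ depends only on $W_1,\dots,W_k$, and $\mathbb E[U\mid\mathcal F_{k-1},W_k]=\sum_if_i(\xi_i)$ with every $f_i$ being $\kappa$-Lipschitz. Given $\mathcal F_{k-1}$ and $W_k$, the rest of the transcript is independent of $U$. So $R_N=\mathbb E[\sum_if_i(\xi_i)\mid\mathcal F_N]$. Jensen's inequality and Gaussian concentration give
$$\log\mathbb E[e^{\lambda(R_N-R_{k-1})}\mid\mathcal F_{k-1}]\le\lambda^2n\kappa^2/2. \tag{4}$$

**The bound.** Let $\lambda\ge0$. By (2) we may take $U=\langle v+\mathbf 1,W_1\rangle$, whose coefficients lie in $[0,2]$. By Lemma 2(b), $\mathbb E[U\mid\mathcal F_{k-1},W_k]$ is a sum of nondecreasing $(2/k)$-Lipschitz functions of the individual $W_{k,i}$. Each reveal in step $k$ is therefore an instance of Lemma 3(c) with $\kappa=2/\sqrt k$. Using this for $k\le n$ and (4) for $k=n+1$, we get
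$$\log\mathbb Ee^{\lambda S}\le4r\lambda^2(\gamma^2+1)\sum_{k\le n}\frac1k+2\lambda^2\le Cr\lambda^2\ell^2 .$$
Replacing $v$ by $-v$ in the definition of $S$ covers $\lambda<0$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2

We prove the upper bound against adaptive adversaries, using the enlarged transcript with $r=1$. The lower bound is Theorem 4(b). Let $n$ be large, and put $\omega=\log\ell$ and $\sigma^2=2\ell\omega$.

#### Exponential moments

We first show that, uniformly in $\lambda$,
$$\log\mathbb Ee^{\lambda S}\le(1+o(1))\lambda^2\sigma^2/2. \tag{5}$$
As before, we may assume $\lambda>0$. Put $K=\lceil\omega\lambda^2\ell\rceil$, so that
$$K-1\le\omega\lambda^2\ell,\qquad\lambda\sqrt{\ell/K}\le\omega^{-1/2}. \tag{6}$$

If $K>n$, repeat the preceding proof with the first bound in Lemma 3(c). This gives
$$\log\mathbb Ee^{\lambda S}\le4\lambda\gamma\sqrt n+C\lambda^2\ell\le C\sqrt\omega\,\lambda^2\ell,$$
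which implies (5).

Now let $K\le n$. Adding $\mathbf 1$ to $v$ would lose a constant factor, so we subtract it again, spread over $K$ steps:
$$U=\langle v+\mathbf 1,W_1\rangle-\langle\mathbf 1,W_K\rangle/K .$$
By (2), $\mathbb E[U\mid\mathcal O]=S$.

Consider a step $k\ge K$, conditionally on $\mathcal F_{k-1}$. By the Markov property and Lemma 2(b), the conditional mean of $(v_i+1)W_{1,i}-W_{K,i}/K$ given $W_{K,i}$ has slopes in $[-1/K,1/K]$. A second application shows that its conditional mean given $W_{k,i}$ is $(1/k)$-Lipschitz. So $Y_k$ is as in Lemma 3 with $\kappa=1/\sqrt k$. If $k>K$, the previous leader has $\kappa_i=0$, because its value at step $k-1$ is known.

We split the steps into four consecutive ranges. In each we bound conditional log-moment generating functions by deterministic quantities, which we call costs. Costs add by the tower property.

*Range 1: $k<K$.* Write $Y_k=Y_k'-Y_k''$ according to the two terms of $U$. Lemma 3(c) applies to $Y_k'$ with $\kappa=2/\sqrt k$. The increment $Y_k''$ comes from the functions $W_{k,i}/K$, so Lemma 3(b) applies to it with $\kappa=1/\sqrt K$. By Cauchy–Schwarz and (6), the total cost is at most
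$$\sum_{k<K}\Big(\frac{2\lambda\gamma}{\sqrt k}+\frac{4\lambda^2}k+\frac{C\lambda^2\ell}K\Big)\le C\sqrt\omega\,\lambda^2\ell .$$

*Range 2: $K\le k<K\ell$.* By Lemma 3(b) and (6), step $k$ costs at most $(1+o(1))\lambda^2\ell/k$. The total is at most $(1+o(1))\lambda^2\ell\omega$.

*Range 3: from $\lceil K\ell\rceil$ to about $n$.* Form consecutive blocks for as long as the starting step $k$ is at most $n$. The block starting at $k$ has length $B=\lfloor k/K\rfloor$. Let $D$ be the sum of the increments in this block and put $d^2=\ell B/k$, so that $\lambda d\le\omega^{-1/2}$. Expectations in this range are conditional on $\mathcal F_{k-1}$.

Applying Lemma 3(b) to each step with parameters $\pm c/d$ gives $\mathbb Ee^{c|D|/d}\le C$. Hence $\mathbb E[D^2e^{2\lambda|D|}]\le Cd^2$.

By Lemma 3(a), only steps at which the leader changes contribute to the bound on $\mathbb ED^2$. Use (3) with $u=1/n$, Lemma 4(a), and $\eta\ge\ell^2$ to get
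$$\mathbb ED^2\le Cd^2\big(\ell^{-2}+\sqrt{\ell K/k}\big).$$
Since $\mathbb ED=0$, Taylor's theorem and Cauchy–Schwarz give
$$\log\mathbb Ee^{\lambda D}\le\lambda^2\,\mathbb E[D^2e^{\lambda|D|}]\le C\lambda^2\ell\,\frac Bk\Big(\frac1\ell+\Big(\frac{\ell K}k\Big)^{1/4}\Big).$$
Every step $j$ of the block satisfies $k\le j\le2k$. The total cost of this range is therefore at most
$$C\lambda^2\ell\sum_{K\ell\le j\le2n}\frac1j\Big(\frac1\ell+\Big(\frac{\ell K}j\Big)^{1/4}\Big)\le C\lambda^2\ell .$$

*Range 4: all remaining steps.* These begin at some $k>n$, so by (4) they cost at most $\lambda^2/2$.

Range 2 dominates, which proves (5).

#### Events of moderate probability

By Lemma 1(b), inequality (5) gives the sharp constant when $q$ is small. For the other events we use Lindeberg's replacement method.

Take $K=1$, so that $U=\langle v,W_1\rangle$, and let $m=\lceil\ell\rceil-1$. Ranges 3 and 4 give $\log\mathbb Ee^{\lambda(R_N-R_m)}\le C\lambda^2\ell$ for all small $\lambda>0$. Hence $\mathbb E(R_N-R_m)^2\le C\ell$. For any real $u$, it follows that
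$$\mathbb E[S1_E]=\mathbb E[R_N1_E]\le up+\mathbb E(R_m-u)_++C\sqrt\ell .$$

Let $\xi$ be a standard Gaussian and put $f(x)=\mathbb E(x-u+\sqrt\ell\,\xi)_+$. This function is convex, dominates $(x-u)_+$, and satisfies $|f'''|\le1/\ell$. In $\mathbb Ef(R_m)$, replace $Y_m,\dots,Y_1$ in turn by independent centered Gaussians, using variance $(\gamma^2+1)/k$ for $Y_k$.

In each replacement, the first-order Taylor terms vanish. The second-order term can only increase, by convexity and Lemma 3(a). The remainder is at most $C\ell^{-1}(\ell/k)^{3/2}$, by Lemma 3(b). Summing over $k$ gives
$$\mathbb E(R_m-u)_+\le\mathbb E(\tau\xi-u)_++C\sqrt\ell,$$
where
$$\tau^2=\ell+(\gamma^2+1)\sum_{k\le m}\frac1k=(1+o(1))\sigma^2 .$$
Choose $u=\tau\Phi^{-1}(1-p)$, for which $up+\mathbb E(\tau\xi-u)_+=\tau I(p)$. Applying the same argument to $-v$, we obtain
$$|\mathbb E[S1_E]|\le\tau I(p)+C\sqrt\ell. \tag{7}$$

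If $q\ge\omega^{-1/4}$, then $I(p)\ge q/2$, so the last term of (7) is $o(\sigma I(p))$. If $q<\omega^{-1/4}$, we use (5) and Lemma 1(b). In both cases $|\mathbb E[S1_E]|\le(1+o(1))\sigma I(p)$, and Lemma 1(a) completes the proof. ∎

### A.6 Proof of Theorem 3

Condition on the noise before round $t$, and let $i_0=L_{t-1}$. Use the enlarged transcript with $r=1$ and $U=\langle v-v_{i_0}\mathbf 1,W_1\rangle$, which is allowed by (2). By Lemma 2, each $Y_k$ is as in Lemma 3 with $\kappa=2/\sqrt k$.

The previous leader always has $\kappa_i=0$. For $k=1$ its coefficient in $U$ is zero, and for $k>1$ its value at step $k-1$ is known. Let $\Gamma_k$ be the variable $\Gamma$ of step $k$, and write $s=t+k-1$. We now also average over the noise before round $t$. Lemma 3(a), Lemma 4(b), and (3) with $u=s^{-1/2}$ give
$$\mathbb ES^2\le\sum_{k\ge1}\frac4k\,\mathbb E[\Gamma_k^21_{L_s\ne L_{s-1}}]\le C\sum_{k\ge1}\frac{\log(ns)}k\sqrt{\frac\ell s}\le C\log(nt)\log t\,\sqrt{\frac\ell t}.$$
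For the last inequality, split the sum at $k=t$. Lemma 4(b) applies for every $\theta$, because the interpolated gains lie in $[0,1]^n$.

By (1) and Cauchy–Schwarz, the unconditional output law satisfies $\|\partial_\theta\sqrt{P_\theta}\|_2^2\le\mathbb ES^2/(4\eta^2)$. Integrating over $\theta\in[0,1]$ proves the theorem. ∎

### A.7 Proof of Theorem 4

Call $v\in\mathbb R^n$ *balanced* if it has $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry equal to $0$.

**Lemma 5.** *Let $v$ be balanced, let $\varepsilon>0$, and let $L$ be the leader of a sample from $\mathcal N(\varepsilon v,I_n)$. If $\varepsilon\sqrt\ell\le1$, then $\mathbb Ev_L\ge c\varepsilon\sqrt\ell$. If $\varepsilon\le\ell^{-2}$, then $\mathbb Ev_L\ge(1-o(1))\varepsilon\sqrt{2\ell}$.*

*Proof.* Given that the maximum $M$ equals $x$, the probability that $L=i$ is proportional to $\rho(x-\varepsilon v_i)$, where $\rho=\varphi/\Phi$. The function $\rho$ is decreasing, and $\rho(x-\varepsilon)/\rho(x+\varepsilon)\ge e^{2\varepsilon x_+}$. With $a=\lfloor n/2\rfloor$, it follows that
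$$\mathbb E[v_L\mid M]\ge\frac a{a+1}\tanh(\varepsilon M_+).$$
Finally, $M$ is at least the maximum of $a$ independent standard Gaussians. That maximum exceeds $c\sqrt\ell$ with probability at least $c$, and its ratio to $\sqrt{2\ell}$ tends to $1$ in probability. ∎

By Blackwell's theorem (see Dong et al., 2022), a pair satisfying $\mu$-GCDP is a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. So for every statistic $\Psi$,
$$e^{\mu^2}-1\ge\chi^2(Q\,\|\,P)\ge\frac{(\mathbb E_Q\Psi-\mathbb E_P\Psi)^2}{\mathbb E_P\Psi^2}. \tag{8}$$
In the constructions below, all unspecified gains are zero.

**Part (a).** Let $m=\lfloor\sqrt n\rfloor$ and choose disjoint groups $A_1,\dots,A_m$ of $m$ experts each. For $1\le s\le m$, set $G_s=\frac s2\mathbf 1+\frac141_{A_s}$. These gains lie in $[1/4,3/4]^n$. Let $v$ be balanced within each group and zero elsewhere, and put $g_1'=g_1+\varepsilon\eta v$.

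As $\eta\to0$, with probability tending to one each $L_s$ is the leader within $A_s$. These group leaders are independent. Put
$$\Psi=\sum_{s=1}^m\frac{v_{L_s}}{\sqrt{s+1}},\qquad h=\sum_{s=1}^m\frac1{s+1}.$$
In the limit, $\mathbb E_P\Psi=0$ and $\mathbb E_P\Psi^2\le h$, while Lemma 5 gives $\mathbb E_Q\Psi\ge c\varepsilon h\sqrt{\log m}$. By (8), $\mu^2\ge\log(1+c\varepsilon^2\ell^2)$ for small $\eta$. Since $\varepsilon\ell\le1$, this gives $\mu\ge c\varepsilon\ell$.

**Part (b).** Let $v$ be balanced. Take $g_1=g_2'=(\mathbf 1+v)/2$ and $g_2=(\mathbf 1-v)/2$. From round $2$ on, the total gain is $\mathbf 1$ under $P$ and $\mathbf 1+v$ under $Q$. Put
$$m=\Big\lfloor\frac\ell{24\log\ell}\Big\rfloor,\qquad\Psi=\sum_{k=3}^m\frac{v_{L_{k-1}}}{\sqrt k},\qquad h=\sum_{k=3}^m\frac1k=(1+o(1))\log\ell .$$
Lemma 5 with $\varepsilon=1/(\eta\sqrt k)$ gives $\mathbb E_Q\Psi\ge(1-o(1))h\sqrt{2\ell}/\eta$.

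Under $P$, the experts are exchangeable in these rounds. So $\mathbb E_P\Psi=0$, and for $3\le j<k\le m$,
$$\mathbb E_P[v_{L_{j-1}}v_{L_{k-1}}]\le P[L_{j-1}=L_{k-1}].$$
To bound the right side, define $b$ by $n\Phi(-b)=\ell$, so that $b^2\ge\ell$ for large $n$. In each round, the largest standardized total exceeds $b$ except with probability at most $1/n$. One expert's totals in the two rounds have correlation $\varrho=\sqrt{j/k}\le1-1/(2m)$. If both standardized totals exceed $b$, their sum exceeds $2b$. Hence
$$P[L_{j-1}=L_{k-1}]\le\frac2n+n\Phi\Big(-b\sqrt{\tfrac2{1+\varrho}}\Big)\le\frac2n+\ell e^{-b^2/(8m)}\le\frac2n+\ell^{-2}.$$
The middle step uses $\Phi(-y)\le\Phi(-b)e^{-(y^2-b^2)/2}$ for $y\ge b$.

Since $\sum_{j,k\le m}(jk)^{-1/2}\le4m$, we get $\mathbb E_P\Psi^2\le h+o(1)$. By (8), $e^{\mu^2}-1\ge(1-o(1))\,2\ell h/\eta^2$. The right side tends to zero because $\eta\ge\ell^2$. Therefore $\mu^2\ge(1-o(1))\,2\ell\log\ell/\eta^2$.

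**Part (c).** Let $v$ be balanced. Take $g_t=\mathbf 1/2$, $g_t'=(\mathbf 1+v)/2$ and $\Psi=v_{L_t}-v_{L_{t-1}}$. Then $\mathbb E_P\Psi=0$, and Lemma 5 with $\varepsilon=1/(2\eta\sqrt{t+1})$ gives $\mathbb E_Q\Psi\ge c\sqrt{\ell/t}/\eta$.

The statistic $\Psi$ vanishes unless the leader changes. By Lemma 4(b), its second moment is at most $C\sqrt{\ell/t}$ under both laws. Cauchy–Schwarz gives
$$(\mathbb E_Q\Psi-\mathbb E_P\Psi)^2\le2H^2(P,Q)\,(\mathbb E_P\Psi^2+\mathbb E_Q\Psi^2),$$
and so $H^2(P,Q)\ge c\,\eta^{-2}\sqrt{\ell/t}$. ∎
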